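# A Short Proof of Optimality for Push-Forward Generators with a Simplicial Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator fed with Gaussian noise cannot cover several separated modes without producing samples between them. The main theorem of Issenhuth, Tanielian, Mary and Picard states that nearly optimal precision is reached by a generator whose latent space is cut into a simplicial cluster, and bounds that precision from below. Their argument goes through the Gaussian multi-bubble theorem. We give an elementary proof, made of a one-line generator, a translation of the Gaussian measure and Jensen's inequality. For $m$ modes and a large Lipschitz constant, we also improve the factor $\sqrt{m\log m}$ in their bound to $\sqrt{\log m}$. One clause of the theorem can hold only if the centers of the modes lie on a common sphere, which the published hypotheses do not guarantee. We prove the whole theorem whenever they do, and all its other clauses when they do not.

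## 1. Introduction

GANs and VAEs produce a sample by applying a continuous map to a Gaussian vector. The resulting distribution has a connected support. When the data consist of separated modes, part of the latent space is therefore spent on passing from one mode to another (Khayatkhoei et al., 2018; Tanielian et al., 2020; Salmona et al., 2022). The *precision* of a generator is the Gaussian mass that remains.

Issenhuth et al. (2023) asked how the latent space should be divided to keep this mass large. Their answer is the *simplicial cluster*, the Voronoi partition generated by the vertices of a regular simplex. Their Theorem 3.7 provides a generator that follows this partition, gives equal mass to all modes, and has precision within $\delta$ of every balanced competitor. Its proof relies on the multi-bubble theorem of Milman and Neeman (2022), on Minkowski content, and on a surface estimate of Schechtman (2012).

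This paper shows that none of these tools is needed. We send all the walls of the partition to a single point, the *hub*, and let each cell travel from the hub to its own mode along a segment. The cells then do not interact, and the set sent into a mode is a translate of the corresponding cell. Its measure takes two lines to estimate. We make three contributions:

- We give a short, self-contained proof of the theorem (Appendices A.2 and A.3).
- With a variant of the same generator, we show that the unspecified constant $C$ of the theorem can be taken equal to $1$, and we remove the factor $\sqrt m$ from the leading term of the bound.
- We correct the statement. It is false when the centers are not cospherical, because no continuous generator then follows the partition exactly. In that case we prove all the remaining conclusions.

## 2. Related Work

### 2.1 Notation

**Data.** The target distribution $\mu^\star$ lives in the Euclidean space $\mathbb R^n$. Its support $S$ consists of $m\ge2$ modes with centers $X_1,\dots,X_m$. We write
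$$D=\max_{i,j}\|X_i-X_j\|,\qquad M_{ij}=\frac{X_i+X_j}{2},\qquad V_i=\{x:\|x-X_i\|\le\|x-X_j\|\text{ for all }j\}.$$
The Voronoi cells $V_i$ are closed and convex.

**Push-forward generative models.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and $\mathbb E$ the expectation under $\gamma$. The class $\mathcal G_L$ consists of all $L$-Lipschitz maps $G:\mathbb R^d\to\mathbb R^n$. We set $\varepsilon_{\max}=D/L$.

### 2.2 Generative models and disconnected distributions

Tanielian et al. (2020) and Salmona et al. (2022) use Gaussian isoperimetry to limit what a Lipschitz generator can achieve on separated modes. Wang (2026) studies the Wasserstein error for atomic targets as $L\to\infty$ through a $\Gamma$-limit, and finds a cost of order $\sqrt{\log m}$ in high latent dimension.

The closest work is Issenhuth et al. (2023), which contains the only earlier proof of the theorem that we know of. We keep their plan of mapping the inside of each cell into a mode and interpolating near the walls. Their interpolation averages over all nearby cells with normalized weights, and its analysis costs a factor $\sqrt m$. We instead multiply the distance to the boundary of a cell by a vector attached to that cell. This device is familiar from metric embeddings (Rao, 1999).

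### 2.3 Evaluating generative models

We use the population form of precision (Sajjadi et al., 2018; Tanielian et al., 2020):
$$\alpha_G=\gamma\big(G^{-1}(S)\big).$$

For our generator, $1-\alpha_G$ is the probability that the two largest coordinates of a Gaussian vector are close. The order of such probabilities is known. Schechtman (2012) obtains the order $\sqrt{\log m}$ for the surface measure of a related partition, and Theorem 2.1 of Shen (2027) implies the linear bound of our Lemma 3.5 up to a constant. We prove that lemma directly with two classical tools: a Cameron–Martin shift followed by Jensen's inequality, and the exponential-moment bound for a maximum (Boucheron et al., 2013, Section 2.5).

## 3. Simplicial Generators with a Hub

We work under the hypotheses of Issenhuth et al. (2023).

**Assumption 3.1 (Disconnected modes).** The support $S$ is the union of closed balls $S_1,\dots,S_m$ of equal $\mu^\star$-measure, with centers $X_i$ and radii $r_i$, such that
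$$r_i<\tfrac12\|X_i-X_j\|\qquad\text{for } j\ne i, \tag{1}$$
$$\|M_{ij}-X_k\|>\tfrac12\|X_i-X_j\|\qquad\text{for distinct } i,j,k. \tag{2}$$

By (1), every point of $S_i$ has $X_i$ as its only nearest center. By (2), $M_{ij}\in V_i\cap V_j$. Our generators never enter the open balls, so all results also hold if the modes are the bounding spheres.

**Definition 3.2.** A generator $G$ is *well-balanced* if $\gamma(G^{-1}(S_i))$ does not depend on $i$.

### 3.1 Precision and the simplicial partition

**Definition 3.3.** A generator $G$ is *associated* with a partition $\{A_1,\dots,A_m\}$ of $\mathbb R^d$ if $X_i$ is a nearest center to $G(z)$ whenever $z\in A_i$, that is, if $G(A_i)\subset V_i$ for all $i$.

Continuity forces ties on the walls between cells. The associated generators built below have no other ties.

Let $m\le d+1$. Identify the hyperplane $\mathbf 1^\perp\subset\mathbb R^m$ with a subspace of $\mathbb R^d$, and put $u_i=(e_i-\mathbf 1/m)/\sqrt2$. These are the vertices of a regular simplex, and for $i\neq j$,
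$$\|u_i-u_j\|=1,\qquad \langle u_i,u_i-u_j\rangle=\tfrac12,\qquad \|u_i\|^2\le\tfrac12. \tag{3}$$
The *simplicial cluster* $\mathcal A^\star$ consists of the cones
$$A_i=\{z:\langle z,u_i-u_j\rangle\ge0\text{ for all }j\},$$
which overlap only in null sets.

All these cones meet at the origin, and this constrains the data. Call the centers *cospherical* if some point $O$ is at the same distance $R$ from all of them. Affinely independent centers, for example, are cospherical.

**Lemma 3.4.** *If a continuous generator is associated with $\mathcal A^\star$, then the centers are cospherical. Assumption 3.1 does not imply that they are.*

Next, sort the scores $\langle z,u_j\rangle$ as $s_1(z)\ge\dots\ge s_m(z)$, and define the *margin* $t=s_1-s_2$. On $A_i$,
$$t(z)=\min_{j\ne i}\,\langle z,u_i-u_j\rangle, \tag{4}$$
which is the distance from $z$ to the boundary of $A_i$. The margin vanishes exactly at the points that belong to several cells.

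**Lemma 3.5.** *For every $\varepsilon>0$, the sets $K_i=\{z\in A_i:t(z)\ge\varepsilon\}$ have equal Gaussian measure, and*
$$\gamma(t\ge\varepsilon)\ \ge\ e^{-2\varepsilon\sqrt{\log m}-\varepsilon^2}\ \ge\ 1-3\varepsilon\sqrt{\log m}.$$

### 3.2 Optimality for push-forward generative models

**Theorem 3.6 (Optimality of simplicial generators).** *Suppose that Assumption 3.1 holds, that $m\le d+1$, and that the centers are cospherical. There is a constant $C$, independent of $\delta$, with the following property. For every $\delta>0$ and every sufficiently large $L$, in particular for some $L\ge D\sqrt m\sqrt{\pi\log(Cm)}$, there is a well-balanced $G^\star\in\mathcal G_L$ associated with $\mathcal A^\star$ such that*
$$\alpha_{G^\star}\ge\alpha_G-\delta\qquad\text{for all }G\in\mathcal G_L, \tag{5}$$
$$\alpha_{G^\star}\ge1-\varepsilon_{\max}\sqrt{m\log(Cm)}. \tag{6}$$

This is Theorem 3.7 of Issenhuth et al. (2023), where (5) is stated for well-balanced $G$ and (6) for $m\le d$. Cosphericity does not appear there, but by Lemma 3.4 it follows from the conclusion. Theorem 3.6 therefore covers every instance in which the published statement is true.

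The generator is explicit. With $Y_i$ the point of $S_i$ closest to $O$, and $\varepsilon=R/L$, it is
$$G^\star(z)=O+\min\Big\{1,\frac{t(z)}{\varepsilon}\Big\}\,(Y_i-O)\qquad\text{for }z\in A_i. \tag{7}$$
All proofs are given in Appendix A.

**What if $C$ must not depend on the data?** The generator (7) gives a constant that depends only on $R/D$. It is absolute when $R\le D$, as for equidistant centers. If $O$ is far from the data, we move the hub to $M_{ij}$ along most of the wall between $A_i$ and $A_j$. This gives an absolute constant in all cases, together with a sharper bound.

**Proposition 3.7.** *Under the hypotheses of Theorem 3.6, for every $L>0$ there is a well-balanced $G^\star\in\mathcal G_L$ associated with $\mathcal A^\star$ such that*
$$\alpha_{G^\star}\ge1-\varepsilon_{\max}\sqrt{\log m}-\frac{9m^3R^2}{L^2}.$$
*Consequently, Theorem 3.6 holds with any $C\ge1$.*

**What if the centers are not cospherical?** Exact association is then impossible. It still holds outside a thin neighborhood of the walls, and the other conclusions are unchanged.

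**Proposition 3.8.** *Suppose that Assumption 3.1 holds, that $m\le d+1$, and that the centers are not cospherical. Let $L>0$ and $\varepsilon=\frac\pi2\varepsilon_{\max}$. There is a well-balanced $G^\star\in\mathcal G_L$ with $(G^\star)^{-1}(S_i)=K_i\subset A_i$ for all $i$, and*
$$\alpha_{G^\star}\ge1-5\,\varepsilon_{\max}\sqrt{\log m}.$$
*In particular, (6) holds with an absolute constant $C$, and (5) holds for all sufficiently large $L$.*

## 4. Conclusion

The optimality theorem for simplicial latent spaces rests on two elementary facts. Cells that share a hub can be treated separately, and removing a strip along the boundary of a simplicial cell amounts to translating that cell. Together they give exact balance and a loss of precision of order $\sqrt{\log m}/L$, without any isoperimetric inequality.

**Limitations.** As in the original statement and proof, $L$ grows as $\delta$ decreases, until the whole loss of precision is below $\delta$. Inequality (5) thus does not identify the best generator at a fixed $L$. The theorem also concerns precision only, and says nothing about how samples are spread within a mode.

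## A. Technical results: proofs

Sections A.2 and A.3 form the complete proof of Theorem 3.6 and use no other section of this appendix.

### A.1 Proof of Lemma 3.4

The origin is a limit of interior points of each $A_i$, and each $V_i$ is closed. So a continuous associated generator has $G(0)\in\bigcap_iV_i$, and $G(0)$ is equidistant from the centers.

For the second claim, note that
$$\|M_{ij}-X_k\|^2-\tfrac14\|X_i-X_j\|^2=\langle X_i-X_k,\,X_j-X_k\rangle .$$
Thus (2) says that all triangles formed by the centers are acute. Five-point sets of this kind in $\mathbb R^3$ go back to Danzer and Grünbaum (1962).

Let $X_1,X_2,X_3$ be equally spaced on the unit circle of $\mathbb R^2\times\{0\}$, let $X_4=-X_5=(0,0,\sqrt3/2)$, and let all radii be $1/2$. Every squared distance is $3$ or $7/4$. Hence (1) holds, and so does (2), since $3<7/4+7/4$.

For any point $x$, the mean of $\|x-X_i\|^2$ is $\|x\|^2+1$ over $i\in\{1,2,3\}$, and $\|x\|^2+3/4$ over $i\in\{4,5\}$. So no point is equidistant from the five centers, even in a larger ambient space. ∎

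### A.2 Proof of Lemma 3.5

The reflection in $(u_i-u_j)^\perp$ exchanges $u_i$ and $u_j$, fixes the other vertices and preserves $\gamma$. Hence $\gamma(K_i)=\gamma(K_j)$.

By (3), adding $2\varepsilon u_i$ to $z$ adds $\varepsilon$ to every $\langle z,u_i-u_j\rangle$ with $j\ne i$. Therefore
$$K_i=A_i+2\varepsilon u_i .$$
We translate the Gaussian density, use that $\langle z,u_i\rangle=s_1(z)$ on $A_i$, and apply Jensen's inequality:
$$\gamma(t\ge\varepsilon)=\sum_{i=1}^m\int_{A_i}e^{-2\varepsilon\langle z,u_i\rangle-2\varepsilon^2\|u_i\|^2}\,d\gamma(z)\ \ge\ \mathbb E\,e^{-2\varepsilon s_1-\varepsilon^2}\ \ge\ e^{-2\varepsilon\,\mathbb E s_1-\varepsilon^2}.$$
For $\theta>0$, Jensen's inequality also gives
$$e^{\theta\,\mathbb E s_1}\le\mathbb E\,e^{\theta s_1}\le\sum_{j=1}^m\mathbb E\,e^{\theta\langle z,u_j\rangle}\le m\,e^{\theta^2/4}.$$
Taking $\theta=2\sqrt{\log m}$ yields $\mathbb E s_1\le\sqrt{\log m}$, which proves the first inequality.

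The second follows from $e^{-x}\ge1-x$ if $\varepsilon\le\sqrt{\log m}$. Otherwise its right side is below $1-3\log2<0$. ∎

### A.3 Proof of Theorem 3.6

Let $P_i$ be the nearest-point projection onto $S_i$. We first record a property of segments.

> $(\ast)$ Let $x\in V_i\setminus S_i$ and $0\le\lambda\le1$. Then $(1-\lambda)x+\lambda P_ix$ lies in $V_i$, has $X_i$ as its only nearest center if $\lambda>0$, and lies in $S$ if and only if $\lambda=1$.

Indeed, for $j\neq i$ the affine function $y\mapsto\|y-X_j\|^2-\|y-X_i\|^2$ is nonnegative at $x$, positive on $S_i$ and negative on $S_j$. This gives the first two claims and shows that the segment misses $S_j$. It meets $S_i$ only at $P_ix$, the point of $S_i$ closest to $x$.

Now fix $L>0$ and define $G^\star$ by (7). The definition is consistent, because a point in several cells has $t=0$ and is sent to $O$.

**$G^\star$ is associated with $\mathcal A^\star$ and well-balanced.** The hub lies in every $V_i$, hence in no mode. By $(\ast)$ with $x=O$, we have $G^\star(A_i)\subset V_i$ and $(G^\star)^{-1}(S_i)=K_i$. By Lemma 3.5, $G^\star$ is well-balanced and
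$$\alpha_{G^\star}\ge1-\frac{3R\sqrt{\log m}}{L}. \tag{8}$$

**$G^\star$ belongs to $\mathcal G_L$.** We have $\|Y_i-O\|\le R=L\varepsilon$, and $t$ is $1$-Lipschitz on $A_i$ by (3) and (4). So $G^\star$ is $L$-Lipschitz on each cell. If $z\in A_i$ and $z'\in A_j$ with $i\ne j$, the triangle inequality through $O$ and (4) give
$$\|G^\star(z)-G^\star(z')\|\le L\big(t(z)+t(z')\big)\le L\,\langle z-z',u_i-u_j\rangle\le L\|z-z'\|.$$

**Proof of (5).** If $L\ge3R\sqrt{\log m}/\delta$, then (8) gives $\alpha_{G^\star}\ge1-\delta\ge\alpha_G-\delta$ for every $G$.

**Proof of (6).** Take $C=\exp(9R^2/D^2)$. Then $D^2m\log(Cm)\ge9R^2m\ge9R^2\log m$, so (8) implies (6). ∎

### A.4 Proof of Proposition 3.7

Put $\varepsilon=D/(2L)$ and $\eta=2R/L$. Since $D\le2R$, we have $\varepsilon\le\eta$. Let $\tau=s_2-s_3$, with $\tau=+\infty$ if $m=2$. At a point where $u_i$ and $u_j$ have the largest and second largest scores, define
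$$H=O+\min\Big\{1,\frac\tau\eta\Big\}(M_{ij}-O),\qquad \lambda=\min\Big\{1,\ \frac t\varepsilon,\ \frac{\max\{t,\tau-\eta\}}\eta\Big\},$$
$$G^\star=(1-\lambda)H+\lambda P_iH .$$
The pair $\{i,j\}$ is ambiguous only if $\tau=0$, and then $H=O$. The index $i$ is ambiguous only if $t=0$, and then $\lambda=0$. So $G^\star$ is well defined.

**$G^\star$ is associated with $\mathcal A^\star$ and well-balanced.** Both $O$ and $M_{ij}$ lie in the convex set $V_i\cap V_j$, which misses $S_i$. Hence $(\ast)$ applies with $x=H$. It gives association, with no ties where $t>0$, and
$$(G^\star)^{-1}(S_i)=A_i\cap\{\lambda=1\}.$$
These sets have equal measure, because the reflections of Section A.2 preserve $\lambda$.

**$G^\star$ belongs to $\mathcal G_L$.** Cut $\mathbb R^d$ into finitely many closed convex pieces, according to the order of the scores and to whether $\tau\ge\eta$ or $\tau\le\eta$. On each piece, $t$ and $\tau$ (when finite) are linear and $1$-Lipschitz.

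- If $\tau\ge\eta$, then $H=M_{ij}$ is constant, $\|P_iH-H\|\le D/2$, and $\lambda$ is $1/\varepsilon$-Lipschitz. The Lipschitz constant of $G^\star$ on the piece is at most $D/(2\varepsilon)=L$.
- If $\tau\le\eta$, then $\lambda=\min\{1,t/\eta\}$ and $\|P_iH-H\|\le\|X_i-H\|\le R$. Both $H$ and $P_iH$ are $R/\eta$-Lipschitz, since $\|M_{ij}-O\|\le R$ and $P_i$ is $1$-Lipschitz. Varying first $H$ and then $\lambda$ bounds the Lipschitz constant on the piece by $R/\eta+R/\eta=L$.

Every segment of $\mathbb R^d$ splits into finitely many subsegments, each contained in one piece. So $G^\star$ is $L$-Lipschitz on $\mathbb R^d$.

**Proof of the lower bound.** If $\lambda<1$, then either $t<\varepsilon$, or both $t<\eta$ and $\tau<2\eta$. By Lemma 3.5, the first event has measure at most $2\varepsilon\sqrt{\log m}+\varepsilon^2$.

For distinct $i,j,k$, the Gaussian pair $(\langle z,u_i-u_j\rangle,\langle z,u_j-u_k\rangle)$ has unit variances and covariance $-1/2$. Its density is therefore at most $1/(\pi\sqrt3)<1$. A union bound over triples shows that the second event has measure at most $2m^3\eta^2$. Thus
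$$1-\alpha_{G^\star}\le2\varepsilon\sqrt{\log m}+\varepsilon^2+2m^3\eta^2\le\varepsilon_{\max}\sqrt{\log m}+\frac{9m^3R^2}{L^2}.$$
For all large $L$, the right side is at most $\min\{\delta,\ \varepsilon_{\max}\sqrt{2\log m}\}$. Since $m\ge2$, this gives (5), and (6) for any $C\ge1$. ∎

### A.5 Proof of Proposition 3.8

We bend the segments of (7) around the other modes. Since the centers are not cospherical, $m\ge3$, and (2) then forces $n\ge2$.

Enlarge each $S_k$ to a concentric closed ball $B_k$ whose radius is strictly larger and still satisfies (1). These balls are pairwise disjoint and miss $M_{12}\in V_1\cap V_2$, which will be the hub.

The segment from $M_{12}$ to $P_iM_{12}$ has length at most $D$, and its endpoints lie outside every $B_k$ with $k\ne i$. Replace the chord that it cuts in each such $B_k$, if any, by a shortest arc on $\partial B_k$. This multiplies its length by at most $\pi/2$.

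Parametrized at constant speed, the result is a $(\pi D/2)$-Lipschitz path $c_i:[0,1]\to\mathbb R^n$. It starts at $M_{12}$, ends in $S_i$, and avoids $S$ on $[0,1)$. With $\varepsilon=\pi D/(2L)$, set
$$G^\star(z)=c_i\big(\min\{1,t(z)/\varepsilon\}\big)\qquad\text{for }z\in A_i .$$

This map is $L$-Lipschitz on each cell and satisfies $\|G^\star(z)-M_{12}\|\le L\,t(z)$. As in Section A.3, it follows that $G^\star\in\mathcal G_L$. By construction $(G^\star)^{-1}(S_i)=K_i$, so Lemma 3.5 gives balance and
$$1-\alpha_{G^\star}\le\tfrac{3\pi}2\,\varepsilon_{\max}\sqrt{\log m}\le5\,\varepsilon_{\max}\sqrt{\log m}.$$
This implies (6) with $C=e^{25}$, and (5) as soon as $L\ge5D\sqrt{\log m}/\delta$. ∎
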